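\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pl}{\pi_{\mathrm{pl}}}
\newcommand{\kl}{\pi_{\mathrm{kl}}}

\begin{document}
\title{The Optimal Regret of Worker Selection\\ in Cost-Efficient Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed gradient descent in which a main node employs $r$ out of $n$ workers of unknown speeds, waits for all of them, and raises $r$ from $1$ to $b$ over $T$ iterations. Egger, Bitar, Wachter-Zeh and G\"und\"uz bounded the regret of two bandit policies for this problem. We determine the optimal regret. For all mean response times and all switching points, it equals the value of a covering linear program up to lower-order terms. The program has exponentially many variables, but we solve it in polynomial time by submodular minimization. The resulting policy exceeds the value of the program by $O((\log T)^{2/3})$, and we prove that the exponent $2/3$ cannot be lowered in a locally uniform sense. We also give a finite-time bound with a sharp leading constant for the Kullback--Leibler policy of Egger et al. For exponential response times and rounds of comparable lengths, that policy loses a factor of exactly $b/(1+1/2+\dots+1/b)$ against ours in the worst case.
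\end{abstract}

\section{Introduction}

In distributed stochastic gradient descent (SGD), a \emph{main node} asks several \emph{workers} for gradient estimates and averages their answers. An iteration lasts until the slowest answer arrives, so the choice of workers governs the run-time. Asking all workers and dropping the late answers avoids this choice, but the dropped computations must still be paid for.

Egger et al.~\cite{egger} proposed to employ only as many workers as are needed and to learn their speeds with a combinatorial multi-armed bandit (CMAB). Their scheme has $b$ rounds of predetermined lengths, and each iteration of round $r$ employs $r$ workers. The \emph{regret} is the expected run-time lost by not knowing the speeds. Their two main results \cite[Thms.~2 and 3]{egger} bound the regret after $T$ iterations by expressions with leading terms
\begin{equation}\label{eq:old}
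\frac{48\,n\,\Delta_{\max}}{\delta_{\min}^2}\log T
\qquad\text{and}\qquad
\frac{(1+\epsilon)\,n\,b\,\Delta_{\max}}{d_{\min}}\log T .
\end{equation}
The first is for exponential response times with means at most one. The second is for a policy $\kl$ based on the Kullback--Leibler (KL) divergence. Here $\Delta_{\max}$ is the largest expected loss in one iteration, and $\delta_{\min}$ and $d_{\min}$ are the smallest relevant mean difference and divergence. No lower bound is given in \cite{egger}, and tighter bounds are left open.

In this work, we replace \eqref{eq:old} by matching upper and lower bounds. The answer is shaped by two effects. First, the waiting times for workers employed together overlap, so it can pay to explore slow workers in groups. Second, it can pay to explore a worker in an early round beyond the needs of that round. The optimal regret is therefore neither a sum over workers nor the result of optimizing one round at a time.

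\subsection{Related Work}

\subsubsection{Distributed Gradient Descent}
Slow workers can be tolerated by coding \cite{tandon} or by ignoring late answers \cite{dutta}. The growing number of awaited workers goes back to \cite{hanna}. Following \cite{egger}, Maranjyan et al.~\cite{ata} used bandits to allocate a fixed number of tasks, possibly several per worker. Begunov et al.~\cite{begunov} improved their gap dependence from inverse quadratic to inverse linear. Both works bound the regret for a proxy, the largest \emph{mean} load, and control the actual run-time up to a multiplicative factor. We treat the actual run-time.

\subsubsection{MABs}
For additive rewards, the optimal regret constant is known for one play \cite{lai} and for several plays \cite{anantharam,komiyama}, also with ties \cite{luedtke}. A varying number of plays is considered in \cite{fouche}. Nonlinear rewards of bounded arms, such as the maximum, are studied in \cite{chen,merlis19,merlis20,hu}. These works give rates, in part optimal up to logarithms in the worst case, rather than the constant of a given instance.

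For a fixed action set, the optimal constant is described by the program of Graves and Lai \cite{graves}; see also \cite{ossb}. This is the closest work to ours, and our program reduces to theirs when only one round is nonempty. It has one variable per action. Cuvelier et al.~\cite{cuvelier} made it tractable for CMABs with linear rewards. To our knowledge, the following are new: the optimal regret across rounds, a polynomial-time solution for the expected maximum (even for one round), the order of the remainder, and the exact loss of $\kl$.

\subsection{Contributions and Outline}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:cmab} introduces the covering program, solves it in polynomial time, and shows that its value bounds the regret from below. Section~\ref{sec:plan} contains the main result, Theorem~\ref{thm:main}: a policy that attains this value up to $O((\log T)^{2/3})$. Theorem~\ref{thm:second} shows that this remainder is unavoidable. Section~\ref{sec:kl} sharpens the finite-time guarantee for $\kl$, and Section~\ref{sec:comp} compares the two policies. Section~\ref{sec:concl} lists what remains open. Proofs are in the appendices.

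\section{System Model and Preliminaries}\label{sec:model}

\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, $x^+=\max\{x,0\}$ and $H_k=\sum_{t=1}^k1/t$. Integrals without limits are over $[0,\infty)$. Constants may depend on $n$ and on the family of distributions, but never on the switching points.

All response times are independent. Their laws belong to a known family with densities $\exp(\theta z-\psi(\theta))$ with respect to a nondegenerate measure on $[0,\infty)$, where $\{\theta:\psi(\theta)<\infty\}$ is open. Examples are the exponential laws of \cite{egger}, gamma laws of known shape, and geometric, Poisson and Bernoulli laws.\footnote{Theorem~3 of \cite{egger} is also stated for arbitrary finitely supported laws. We exclude these, because the smallest means then need not give the best set. Two workers that take time $0$ or $1.8$ with equal probability have expected maximum $1.35$, and lose to two workers that always take time $1$.} The means range over an open interval $I$, the interior of the convex hull of the support. The member with mean $q$ has parameter $\theta_q$, variance $V(q)$ and distribution function $F_q$. Likelihood ratios are strictly monotone, so $q<q'$ implies $F_q\ge F_{q'}$, strictly on $I$. Let
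\begin{equation}\label{eq:D}
D(p,q)=\sup_{\theta\ge\theta_q}\{(\theta-\theta_q)p-\psi(\theta)+\psi(\theta_q)\}.
\end{equation}
This is zero for $p\le q$. For $p>q$ it is the KL divergence $\int_q^p(p-w)/V(w)\,dw$, which equals $p/q-1-\log(p/q)$ for exponential laws.

Worker $i\in[n]$ has unknown mean $\mu_i\in I$. In the analysis, we label the workers so that $\mu_1\le\dots\le\mu_n$; ties are allowed. We put $G_i=F_{\mu_i}$ and $G_A=\prod_{i\in A}G_i$. For a compact interval $J\subset I$ and $\delta\in(0,1]$, let $\cM(J,\delta)$ be the set of mean vectors in $J^n$ in which any two entries are equal or differ by at least $\delta$.

\section{CMAB for Distributed Learning}\label{sec:cmab}

A \emph{schedule} consists of switching points $0=T_0\le T_1\le\dots\le T_b=T$, with $b\le n$ and $T\ge3$. As in \cite{egger}, it is known in advance. We write
\[
L_r=T_r-T_{r-1},\qquad \ell_r=\log\max\{L_r,1\},\qquad \Lambda=\log T .
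\]
A \emph{superarm} is a nonempty set of at most $b$ workers. In iteration $j$ of round $r$, that is, for $T_{r-1}<j\le T_r$, a policy employs a superarm $A(j)$ of size $r$ and observes the response times of its members. Let $N_i(j)$ count the employments of worker $i$ up to iteration $j$. Let $Z_{i,1},Z_{i,2},\dots$ be its successive response times, $\hat\mu_{i,s}$ the mean of the first $s$ of them, and $\hat\mu_i(j)=\hat\mu_{i,N_i(j)}$. Its lower confidence bound (LCB) at level $\beta$ is
\[
\LCB_i(j;\beta)=\inf\{q\in I: N_i(j)\,D(\hat\mu_i(j),q)\le\beta\},
\]
or $-\infty$ if $N_i(j)=0$. For $q\in I$, we thus have $\LCB_i(j;\beta)\le q$ exactly when $N_i(j)D(\hat\mu_i(j),q)\le\beta$.

\begin{definition}
Let $\mu_A$ be the expected maximum of the response times in $A$. The gap of $A$ is $\Delta_A=\mu_A-\mu_{[|A|]}$, and $\Delta_{\max}$ is the largest gap. The regret of a policy $\pi$ is $R^\pi_T=\E\sum_{j\le T}\Delta_{A(j)}$. The set of \emph{critical pairs} is
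\[
\cP=\{(r,i)\in[b]\times[n]:\mu_i>\mu_r\}.
\]
For $(r,i)\in\cP$, let $d_{r,i}=D(\mu_i,\mu_r)$, $B_{r,i}=[r-1]\cup\{i\}$ and $\Delta_{r,i}=\Delta_{B_{r,i}}$. For all other pairs, let $\Delta_{r,i}=0$.
\end{definition}

In \eqref{eq:old}, $\delta_{\min}$ and $d_{\min}$ are the minima of $\mu_i-\mu_r$ and $d_{r,i}$ over $\cP$. For superarms $A=\{a_1<\dots<a_r\}$ and $A'=\{a'_1<\dots<a'_r\}$, let $A\wedge A'$ and $A\vee A'$ consist of the elements $\min\{a_t,a'_t\}$ and $\max\{a_t,a'_t\}$, respectively. Both have size $r$.

\begin{proposition}\label{prop:gaps}
Let $G_1\ge\dots\ge G_n$ be any distribution functions on $[0,\infty)$ with finite means. Let $A$ have size $r$, and let $k$ be the smallest positive integer outside $A$.
\begin{enumerate}
\item[(a)] $\Delta_A=\int(G_{[r]}-G_A)\ge0$.
\item[(b)] If $r<b$, then $\Delta_{A\cup\{k\}}\le\Delta_A$. In particular, $\Delta_{r,i}$ is nonincreasing in $r$.
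\item[(c)] If $k\le r$, then $\Delta_A\le\sum_{i\in A}\Delta_{k,i}$.
\item[(d)] If $|A'|=r$, then $\Delta_{A\wedge A'}+\Delta_{A\vee A'}\le\Delta_A+\Delta_{A'}$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:gaps}.\end{proof}

Worker $i$ can safely be left out of round $r$ only after about $\ell_r/d_{r,i}$ observations. These may come from any superarms of rounds $1,\dots,r$. The following program finds the cheapest way to collect them.

\begin{definition}
The \emph{demand} of $(r,i)\in\cP$ is $h_{r,i}=\ell_r/d_{r,i}$. A \emph{plan} $x$ assigns a weight $x_A\ge0$ to each superarm, and $\cost(x)=\sum_Ax_A\Delta_A$. Let
\begin{equation}\label{eq:lp}
C=\min_{x\ge0}\ \cost(x)\quad\text{subject to}\quad
\sum_{A\ni i,\ |A|\le r}x_A\ge h_{r,i}\quad\text{for all }(r,i)\in\cP .
\end{equation}
\end{definition}

At a vertex of the feasible set, at most $nb$ weights are positive. Each of them occurs in a tight constraint, since it could otherwise be moved in both directions. Hence
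\begin{equation}\label{eq:vertex}
\sum_A\lceil x_A\rceil\le nb+\sum_{(r,i)\in\cP}h_{r,i}\qquad\text{at every vertex }x .
\end{equation}
Some round has length at least $T/b$, so $C=\Theta(\log T)$ whenever $\mu_b<\mu_n$.

\begin{example}
Take $b$ exponential workers of mean $\mu_1$ and $b$ of mean $\mu_n>\mu_1$, and let $L_b=T$. A superarm of size $b$ with $k$ slow workers has gap $\int G_1^b(1-(G_n/G_1)^k)$, which is concave in $k$. It is thus best to explore all slow workers at once, and $C=H_b(\mu_n-\mu_1)\log T/D(\mu_n,\mu_1)$.
\end{example}

In general, a larger group displaces faster workers, and the best groups depend on all the means. Proposition~\ref{prop:gaps}(d) lets us find them without enumeration.

\begin{theorem}\label{thm:poly}
Let $G_1\ge\dots\ge G_n$ be distribution functions with finite supports, given by a table of rational numbers. For any set $\cP\subseteq[b]\times[n]$ and any rational demands, an optimal vertex of \eqref{eq:lp} can be computed in time polynomial in the length of the input.
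\end{theorem}
\begin{proof}See Appendix~\ref{app:poly}.\end{proof}

A lower bound must exclude policies that guess the means. Asymptotic statements refer to an arbitrary sequence of schedules with $T\to\infty$.

\begin{definition}
A policy is \emph{consistent} if $R_T^\pi=o(T^\alpha)$ for all mean vectors and all $\alpha>0$. It is \emph{regular} if for each compact interval $J\subset I$ there are $c$ and $p$ such that $R^\pi_T\le c(\Lambda/\delta)^p$ for all schedules, all $\delta\in(0,1]$ and all $\mu\in\cM(J,\delta)$.
\end{definition}

Regularity asks for a guarantee that is polynomial in $\log T$ and in the inverse gap, as in \eqref{eq:old}. It implies consistency.

\begin{theorem}\label{thm:lower}
Every consistent policy satisfies $R^\pi_T\ge C-o(\log T)$ for every mean vector. Every regular policy satisfies $R^\pi_T\ge C-O((\log T)^{3/5})$, uniformly on each $\cM(J,\delta)$.
\end{theorem}
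\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Plan-Based Policy}\label{sec:plan}

The policy $\pl$ in Algorithm~\ref{alg} estimates the means in a short pilot, solves \eqref{eq:lp} once, and queues the resulting superarms. When no queued superarm fits the current round, it uses an index rule. The sequence of pilot, plan and fallback follows \cite{lattimore17}. Reserving a single slot for exploration is an idea used in \cite{komiyama}.

Let $m=\lceil\Lambda^{2/3}\rceil$ and $\beta_r=\ell_r+2+2\log\Lambda$. Put $\tilde\mu_i=\hat\mu_{i,m}$, and let $\tilde\mu_{(r)}$ be the $r$-th smallest of these values. The \emph{estimated program} is \eqref{eq:lp} with the pairs and demands
\[
\tilde\cP=\{(r,i):D(\tilde\mu_i,\tilde\mu_{(r)})\ge m^{-1/2}\},\qquad
\tilde h_{r,i}=\lceil\ell_r/D(\tilde\mu_i,\tilde\mu_{(r)})\rceil .
\]
Its gaps $\tilde\Delta_A$ are those of the rounded distribution functions
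\[
\tilde G_i(z)=m^{-2}\big\lfloor m^2F_{\tilde\mu_i}(\lfloor mz\rfloor/m)\big\rfloor\quad(0\le z<m),\qquad \tilde G_i(z)=1\quad(z\ge m).
\]
After sorting the workers by $\tilde\mu_i$, these functions are pointwise ordered. So Proposition~\ref{prop:gaps} and Theorem~\ref{thm:poly} apply to them. Given routines for $F_q$ and $D$, planning takes time polynomial in $n$ and $\log T$. Each later iteration needs at most $n$ LCBs, as does $\kl$.

\begin{algorithm}[!htb]
\caption{Plan-Based Policy $\pl$}\label{alg}
\begin{algorithmic}[1]
\State In each iteration $j\le\min\{nm,T\}$, employ any superarm of the required size that contains worker $1+(j\bmod n)$. Stop if $T\le nm$.
\State If all $\tilde\mu_i$ lie in $I$, let $\tilde x$ be an optimal vertex of the estimated program. Otherwise let $\tilde x=0$.
\State Put $\lceil\tilde x_A\rceil$ copies of each $A$ into a queue, in order of increasing size.
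\For{$j=nm+1,\dots,T$, with $r$ the round of iteration $j$}
\If{the queue is nonempty and its head has size at most $r$}
\State Remove the head, fill it up to size $r$ with the missing workers of smallest $\tilde\mu_i$, and employ it.
\Else\Comment{index iteration}
\State Employ the $r-1$ workers of smallest $\hat\mu_i(j-1)$ and, among the others, one of smallest $\LCB_i(j-1;\beta_r)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The policy $\pl$ is regular. For all $J$ and $\delta$ there is a constant $c$ such that, for every schedule and every $\mu\in\cM(J,\delta)$,
\[
R^{\pl}_T\le C+c\,(\log T)^{2/3}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The policy knows neither $J$ nor $\delta$, and every mean vector lies in some $\cM(J,\delta)$. By Theorem~\ref{thm:lower}, $\pl$ is therefore asymptotically optimal on every instance, whether or not the best superarms and the optimal plan are unique. The order of its remainder is optimal as well.

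\begin{theorem}\label{thm:second}
Let the response times be exponential, $n\ge7$ and $b\ge3$. There are $J$, $\delta$ and $c>0$ with the following property. For every regular policy $\pi$ and all large $T$, some schedule with $T$ iterations and some $\mu\in\cM(J,\delta)$ satisfy
\[
R^\pi_T\ge C+c\,(\log T)^{2/3}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:second}.\end{proof}

\begin{remark}\label{rem:ahead}
The remainder is caused by the coupling between rounds. In one instance of Appendix~\ref{app:second}, every optimal plan explores a worker in round two almost twice as often as that round demands, whereas a plan that is optimal for the first two rounds alone meets this demand exactly. In a nearby instance, the extra exploration is wasteful. The samples that round two can afford do not tell the two instances apart reliably.
\end{remark}

\section{KL-Based Policy}\label{sec:kl}

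In iteration $j$ of round $r$, the policy $\kl$ of \cite{egger} employs the $r$ workers of smallest $\LCB_i(j-1;f(j-1))$. Here $f(t)=\log t+3\log\log t$ for $t\ge3$, and we set $f(t)=f(3)$ for $t<3$. It does not use future switching points, so the bound below also holds at every intermediate iteration, for the truncated schedule. With $1/d_{0,i}=0$, summation by parts gives two expressions for the constant
\begin{equation}\label{eq:S}
S=\sum_{(r,i)\in\cP}\frac{\Delta_{r,i}-\Delta_{r+1,i}}{d_{r,i}}
=\sum_{(r,i)\in\cP}\Delta_{r,i}\Big(\frac1{d_{r,i}}-\frac1{d_{r-1,i}}\Big).
\end{equation}

\begin{theorem}\label{thm:kl}
Let $v_{r,i}=(\theta_{\mu_i}-\theta_{\mu_r})^2V(\mu_i)$. For every schedule and every mean vector,
\[
R_T^{\kl}\le S f(T)+\sum_{(r,i)\in\cP}(\Delta_{r,i}-\Delta_{r+1,i})\Big(1+\frac{v_{r,i}}{d_{r,i}^2}\Big)+b\,\Delta_{\max}(e\log\log T+13).
\]
For exponential response times, $S\le4\sum_{i:\mu_i>\mu_1}\mu_i^2/\delta_i$, where $\delta_i=\min\{\mu_i-\mu_r:(r,i)\in\cP\}$.
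\end{theorem}
\begin{proof}See Appendix~\ref{app:kl}.\end{proof}

The first sum in \eqref{eq:S} gives $S\le n\Delta_{\max}/d_{\min}$, which removes the factor $(1+\epsilon)b$ from \eqref{eq:old}. For exponential laws with means at most one, $S\le4n/\delta_{\min}$. This improves the first coefficient in \eqref{eq:old} by a factor of at least $12\Delta_{\max}/\delta_{\min}\ge12$.

\section{Comparison of the Policies}\label{sec:comp}

We call a sequence of schedules \emph{balanced} if $\ell_r/\Lambda\to1$ for all $r$, as when each round takes a fixed positive fraction of the iterations. Let $C^\star$ be the value of \eqref{eq:lp} for the demands $1/d_{r,i}$.

\begin{theorem}\label{thm:ratio}
Let $\mu_1<\mu_n$. Along balanced schedules, $R_T^{\pl}/\log T\to C^\star>0$ and $R_T^{\kl}/\log T\to S$. For exponential response times,
\[
1\le S/C^\star\le b/H_b,
\]
and if $n\ge2b$, the supremum of $S/C^\star$ over all mean vectors equals $b/H_b$.
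\end{theorem}
\begin{proof}See Appendix~\ref{app:ratio}.\end{proof}

Thus the constant $S$ in Theorem~\ref{thm:kl} is exact, and no better analysis of $\kl$ can reach the optimum. For the values $n=50$ and $b=20$ used in \cite{egger}, the worst-case factor is about $5.56$.

\section{Conclusion}\label{sec:concl}
The least regret of learning the worker speeds is the value of the program \eqref{eq:lp}. A polynomial-time policy attains it up to a remainder of the optimal order $(\log T)^{2/3}$. We have not made the constant in this remainder explicit, so our results do not say from which horizon on $\pl$ outperforms $\kl$. It also remains open how close to $C$ one can get when the switching points are revealed on the fly.

\appendices

\section{Proof of Proposition~\ref{prop:gaps}}\label{app:gaps}
(a) The maximum over $A$ has distribution function $G_A$, so $\mu_A=\int(1-G_A)$. Since $a_t\ge t$, we have $G_A\le G_{[r]}$.

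(b) Since $k\le r+1$, we have $G_{[r+1]}-G_AG_k\le G_{r+1}(G_{[r]}-G_A)\le G_{[r]}-G_A$. For the second claim, take $A=B_{r,i}$.

(c) Choose a bijection $\tau$ from $A\setminus[r]$ to $[r]\setminus A$. Then $k\le\tau(i)<i$, and both $A$ and $[r]$ contain $[k-1]$. Exchanging one factor at a time gives
\[
G_{[r]}-G_A\le G_{[k-1]}\sum_{i\in A\setminus[r]}(G_{\tau(i)}-G_i)\le\sum_{i\in A\setminus[r]}G_{[k-1]}(G_k-G_i).
\]
The term for $i$ integrates to $\Delta_{k,i}$.

(d) Fix an argument and put $g=G_{A\wedge A'}$. Then $g\ge\max\{G_A,G_{A'}\}$ and $g\,G_{A\vee A'}=G_AG_{A'}$. Hence
\[
g\,(g+G_{A\vee A'}-G_A-G_{A'})=(g-G_A)(g-G_{A'})\ge0 .
\]
This gives $G_{A\wedge A'}+G_{A\vee A'}\ge G_A+G_{A'}$ if $g>0$. If $g=0$, all four terms vanish. Now use (a). \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
We use two classical results. First, a submodular function on a family of sets closed under union and intersection can be minimized in polynomial time, given a value oracle, the smallest member of the family, and the smallest member containing each point \cite{schrijver}. Second, consider a linear program over a nonempty polytope whose inequalities have polynomial encoding length. If a violated inequality can be found in polynomial time, then so can optimal multipliers supported on polynomially many of these inequalities \cite[Sec.~6.5]{gls}.

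The dual of \eqref{eq:lp} maximizes $\sum h_{r,i}y_{r,i}$ over $y\ge0$, subject to
\[
\sum_{i\in A}w_{|A|,i}\le\Delta_A\quad\text{for all }A,\qquad\text{where } w_{s,i}=\sum_{r\ge s:\,(r,i)\in\cP}y_{r,i}.
\]
Its feasible set contains $0$ and is bounded by the constraints for singletons. Each $\Delta_A$ is a finite sum by Proposition~\ref{prop:gaps}(a), and is computable exactly in polynomial time. To find a violated inequality, it suffices to minimize, for each $s\in[b]$, the function $\Phi(A)=\Delta_A-\sum_{i\in A}w_{s,i}$ over $|A|=s$.

Encode $A=\{a_1<\dots<a_s\}$ by the diagram
\[
Y(A)=\{(t,c)\in[s]\times[n-s]:c\le a_t-t\}.
\]
The sequences $(a_t-t)_t$ are exactly the nondecreasing sequences in $\{0,\dots,n-s\}$. So $Y$ is a bijection onto the sets that contain, with each point $(t,c)$, all $(t',c')$ with $t'\ge t$ and $c'\le c$. This family contains the empty set and is closed under intersection and union, which correspond to $\wedge$ and $\vee$. The size constraint has thus disappeared.

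The superarms $A\wedge A'$ and $A\vee A'$ together contain each worker as often as $A$ and $A'$ do. Hence the linear part of $\Phi$ is modular on the family, and $\Phi$ is submodular by Proposition~\ref{prop:gaps}(d). The first result minimizes $\Phi$. The second then gives an optimal solution of \eqref{eq:lp} with polynomial support. Restricting \eqref{eq:lp} to this support leaves a program of polynomial size over a face of the feasible set. An optimal vertex of that program is an optimal vertex of \eqref{eq:lp}. \qed

\section{Well-Known Bounds}\label{app:known}
\emph{Validity of the LCBs:} For $\beta>1$ and $t\ge2$, the deviation inequality of \cite{garivier} reads
\begin{equation}\label{eq:dev}
\Pr\big(\exists s\in[t]:sD(\hat\mu_{i,s},\mu_i)>\beta\big)\le e\lceil\beta\log t\rceil e^{-\beta}.
\end{equation}
It holds for exponential families, because it follows by splitting $[t]$ into at most $\lceil\beta\log t\rceil$ blocks of ratio $\beta/(\beta-1)$ and applying the maximal Chernoff bound $e^{1-\beta}$ to each.

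\emph{Moments:} Empirical means form a reversed martingale. The inequalities of Doob and Marcinkiewicz--Zygmund thus give, for $\mu_i\in J$,
\begin{equation}\label{eq:mom}
\E\sup_{s\ge t}|\hat\mu_{i,s}-\mu_i|^6\le c_J\,t^{-3}.
\end{equation}
Here and below, $c_J$ denotes constants that depend on $J$ but not on $\delta$.

\emph{Random walks:} For $q<\mu_i$, the log-likelihood ratio
\begin{equation}\label{eq:W}
W_s=\sum_{t\le s}\big[(\theta_{\mu_i}-\theta_q)Z_{i,t}-\psi(\theta_{\mu_i})+\psi(\theta_q)\big]
\end{equation}
is a random walk whose steps have mean $d=D(\mu_i,q)$ and variance $v=(\theta_{\mu_i}-\theta_q)^2V(\mu_i)$. For $q,\mu_i\in J$, Doob's inequality with fourth moments gives
\begin{equation}\label{eq:doob}
\Pr\big(\max_{s\le k}(W_s-sd)>w\big)\le c_J\,k^2/w^4 .
\end{equation}
Every random walk from $0$ whose steps have mean $d>0$ and finite variance $v$ satisfies \cite{daley}
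\begin{equation}\label{eq:daley}
\E\,\#\{s\ge0:W_s\le y\}\le y/d+1+v/d^2\qquad(y\ge0).
\end{equation}

\emph{Testing:} For laws $P,P'$ and any event $\cE$, the Bretagnolle--Huber inequality \cite[Thm.~14.2]{book} states that
\begin{equation}\label{eq:bh}
P(\cE)+P'(\cE^c)\ge\tfrac12\exp(-\mathrm{KL}(P\|P')).
\end{equation}
For the laws of a history under two mean vectors, $\mathrm{KL}(P\|P')$ is the sum of the workers' divergences, weighted by their expected numbers of employments under $P$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We apply the change of measure of \cite{lai} to each round.

\begin{lemma}\label{lem:short}
For $(r,i)\in\cP$, the quantity $\E(h_{r,i}-N_i(T_r))^+$ is $o(\Lambda)$ if $\pi$ is consistent. It is $O(\Lambda^{3/5})$, uniformly on $\cM(J,\delta)$, if $\pi$ is regular.
\end{lemma}

Define a random plan $x^\pi$ as follows. Give each superarm the number of iterations in which $\pi$ employs it. Then, for each $(r,i)\in\cP$, add $(h_{r,i}-N_i(T_r))^+$ to the weight of $B_{r,i}$. Superarms of size at most $r$ are employed exactly in the first $T_r$ iterations, so $x^\pi$ is always feasible. Therefore
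\begin{equation}\label{eq:repair}
C\le\E\,\cost(x^\pi)\le R^\pi_T+\Delta_{\max}\sum_{(r,i)\in\cP}\E(h_{r,i}-N_i(T_r))^+,
\end{equation}
and the theorem follows from the lemma.

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $\mu\in\cM(J,\delta)$, and let $J'\subset I$ be a compact interval with $J$ in its interior. Take $\eta>0$ so small that $q=\mu_r-\eta\in J'$. Let $\nu$ be $\mu$ with $\mu_i$ replaced by $q$, and let $R(\nu)$ be the regret under $\nu$.

A superarm of size $r$ without $i$ contains a worker of mean at least $\mu_r$. Exchanging that worker for $i$ shows that its gap under $\nu$ is at least
\[
g=\int F_{\max J}^{\,n}\,(F_q-F_{\mu_r})=\E_{\mu_r}\varphi(Z)-\E_q\varphi(Z),\qquad\varphi(z)=\int_0^zF_{\max J}^{\,n},
\]
where $\E_p$ refers to one response time $Z$ of mean $p$. The function $\varphi$ is strictly increasing on the closure of $I$. So the derivative $\frac{d}{dp}\E_p\varphi(Z)=\mathrm{Cov}_p(\varphi(Z),Z)/V(p)$ is positive and continuous, and $1/g=O(1/\eta)$.

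Let $w\ge\Lambda^{3/5}$ and $k=(\ell_r-2w)/D(\mu_i,q)$. If $k<0$, then $h_{r,i}=O(w)$ and \eqref{eq:short} below holds. Otherwise $h_{r,i}-k=O(w+\eta\Lambda)$. Moreover $\ell_r\ge2\Lambda^{3/5}$, so $k\le L_r/2$ for large $T$. On $\cE=\{N_i(T_r)\le k\}$, at least half the iterations of round $r$ omit $i$. Hence $\Pr_\nu(\cE)\le2R(\nu)/(gL_r)$.

The likelihood ratio of $\mu$ against $\nu$ for the history up to $T_r$ is $\exp(W_{N_i(T_r)})$, with $W$ from \eqref{eq:W}. On $\cE$ it is at most $e^{\ell_r-w}$, unless the event in \eqref{eq:doob} occurs. Thus $\Pr_\mu(\cE)\le2e^{-w}R(\nu)/g+O(\Lambda^2/w^4)$, and
\begin{equation}\label{eq:short}
\E(h_{r,i}-N_i(T_r))^+=O\big(w+\eta\Lambda+\Lambda^3w^{-4}+\Lambda e^{-w}R(\nu)/\eta\big),
\end{equation}
because the left side is at most $h_{r,i}-k+h_{r,i}\Pr_\mu(\cE)$. The implied constant does not depend on $w$ or $\eta$.

If $\pi$ is consistent, fix $\eta$ and take $w=\eta\Lambda$. The bound is $O(\eta\Lambda)+o(1)$, and $\eta$ is arbitrary. If $\pi$ is regular, take $w=\Lambda^{3/5}$ and $\eta=1/\Lambda$. For large $T$ we have $\nu\in\cM(J',1/\Lambda)$, so $R(\nu)$ is at most polynomial in $\Lambda$. The bound is then $O(\Lambda^{3/5})$.
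\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\mu\in\cM(J,\delta)$, and note that $\Delta_{\max}\le b\max J$. Empirical means and LCBs are taken at the start of the iteration considered. Call an index iteration \emph{misleading} if $\LCB_k>\mu_k$ for some $k$. Call it \emph{inaccurate} if it employs a worker $i$ with $|\hat\mu_i-\mu_i|>\delta/3$. Call it \emph{residual} if it is neither and its gap is positive. Put
\[
\xi=\max_i\sup_{s\ge m}|\hat\mu_{i,s}-\mu_i|,\qquad\zeta=\xi+1/m,\qquad\cG=\{\xi\le m^{-1/3}\}.
\]
By \eqref{eq:mom}, $\E\zeta=O(m^{-1/2})$ and $\Pr(\cG^c)=O(1/m)$.

\begin{lemma}\label{lem:crude}
The expected numbers of misleading and of inaccurate iterations are at most $2nb$ and $c_J\delta^{-6}$, respectively. There are never more than $c_J\Lambda\delta^{-2}$ residual iterations or $nb(\Lambda\sqrt m+2)$ entries in the queue.
\end{lemma}

\begin{lemma}\label{lem:fine}
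Let $T$ exceed a constant depending on $J$ and $\delta$. On $\cG$, the iterations served from the queue have total gap at most $C+O(\zeta\Lambda)$, and there are $O(\zeta\Lambda)$ residual iterations.
\end{lemma}

The pilot has at most $nm$ iterations. With Lemma~\ref{lem:crude}, this gives $R_T^{\pl}\le c_J\Lambda^{4/3}\delta^{-6}$, so $\pl$ is regular. Using Lemma~\ref{lem:fine} on $\cG$ and Lemma~\ref{lem:crude} on $\cG^c$, we obtain for large $T$
\[
R^{\pl}_T\le C+O\big(m+\Lambda\,\E\zeta+\Lambda\sqrt m\,\Pr(\cG^c)\big)=C+O(m+\Lambda/\sqrt m)=C+O(\Lambda^{2/3}).
\]
For bounded $T$, the regret is at most $T\Delta_{\max}=O(1)$. This proves the theorem, given the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
We have $\beta_r\le3\Lambda$. By \eqref{eq:dev} with $t=T$, round $r$ has at most $nL_r\,e\cdot4\Lambda^2e^{-\beta_r}\le2n$ misleading iterations in expectation.

Worker $i$ is employed at most once with each value $s$ of its counter. So the expected number of inaccurate iterations is at most $\sum_i\sum_{s\ge1}\Pr(|\hat\mu_{i,s}-\mu_i|>\delta/3)$, which is at most $c_J\delta^{-6}$ by \eqref{eq:mom}.

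In a residual iteration, let $i$ be the worker chosen by its LCB. It has the largest empirical mean among the employed workers. All their estimates are within $\delta/3$ of the truth, so it also has the largest true mean among them. Since the gap is positive, some unemployed worker $k$ has $\mu_k\le\mu_i-\delta$. Now $\LCB_i\le\LCB_k\le\mu_k$ implies $N_iD(\mu_i-\delta/3,\mu_k)\le\beta_r$, and thus $N_i\le c_J\Lambda\delta^{-2}$. The iteration increases $N_i$, so summing over $i$ gives the third claim.

The last claim follows from \eqref{eq:vertex} and $\tilde h_{r,i}\le\Lambda\sqrt m+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Since $\zeta\Lambda\ge\Lambda/m$, terms of order $\log\Lambda$ are absorbed in $O(\zeta\Lambda)$. On $\cG$, all estimates lie in a fixed compact subinterval of $I$. There $D$ is Lipschitz, and $D(p,q)$ is within constant factors of $((p-q)^+)^2$. Also $|\tilde\mu_{(r)}-\mu_r|\le\xi$.

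\emph{The estimated program.} If $\mu_i\le\mu_r$, then $D(\tilde\mu_i,\tilde\mu_{(r)})=O(m^{-2/3})<m^{-1/2}$. If $\mu_i>\mu_r$, then $D(\tilde\mu_i,\tilde\mu_{(r)})=d_{r,i}+O(\xi)\ge m^{-1/2}$. Hence
\begin{equation}\label{eq:hh}
\tilde\cP=\cP,\qquad|\tilde h_{r,i}-h_{r,i}|=O(\zeta\Lambda).
\end{equation}
By the pointwise order, $\int|F_{\tilde\mu_i}-G_i|=|\tilde\mu_i-\mu_i|$. Rounding the argument and rounding the value each change $F_{\tilde\mu_i}$ by at most $1/m$ in $L^1$. Truncation at $m$ changes it by at most the second moment divided by $m$. So $\int|\tilde G_i-G_i|=O(\zeta)$. Since $|\tilde G_A-G_A|\le\sum_{i\in A}|\tilde G_i-G_i|$, we get
\begin{equation}\label{eq:dd}
|\tilde\Delta_A-\Delta_A|=O(\zeta)\quad\text{for all }A .
\end{equation}

\emph{The queue.} Take an optimal vertex of \eqref{eq:lp}. By \eqref{eq:vertex}, its total weight is $O(\Lambda)$. Adding $(\tilde h_{r,i}-h_{r,i})^+$ to the weight of each $B_{r,i}$ makes it feasible for the estimated program. By \eqref{eq:hh} and \eqref{eq:dd}, it follows that $\sum_A\tilde x_A\tilde\Delta_A\le C+O(\zeta\Lambda)$. Rounding $\tilde x$ up adds $O(1)$, and the queue has $O(\Lambda)$ entries by \eqref{eq:vertex} and \eqref{eq:hh}. If an entry $A$ is filled up to $A'$, then $\tilde\Delta_{A'}\le\tilde\Delta_A$ by Proposition~\ref{prop:gaps}(b). Hence $\Delta_{A'}\le\tilde\Delta_A+O(\zeta)$. Summing over the entries proves the first claim.

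\emph{Residual iterations.} Consider one in round $r$, and let $i$ be the worker chosen by its LCB. Since $\xi<\delta/3$, the other employed workers have the means $\mu_1,\dots,\mu_{r-1}$. The gap is positive, so $\mu_i>\mu_r$, and some $k\le r$ is not employed. Then $\LCB_i\le\LCB_k\le\mu_r$, which gives
\[
N_i\le\beta_r/D(\mu_i-\xi,\mu_r)\le h_{r,i}+O(\zeta\Lambda).
\]
On the other hand, all queued superarms of size at most $r$ have already been employed, because this is an index iteration. So $N_i\ge\tilde h_{r,i}\ge h_{r,i}-O(\zeta\Lambda)$. Each such iteration increases $N_i$. Thus each pair $(r,i)$ accounts for $O(\zeta\Lambda)$ residual iterations.
\end{proof}

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}
We construct two close instances that require different behavior in round two.

\emph{Workers.} Take $n-4$ fast workers of mean $\varepsilon$, one medium worker of mean $2$, and three slow workers of mean $\sigma$. A superarm has type $(u,v)$ if it contains $u$ medium and $v$ slow workers. Its gap $\Delta^{r}_{uv}$ depends only on its size $r$ and its type. For $r\le3$, type $(0,0)$ has gap zero. As $(\varepsilon,\sigma)\to(0,3)$, the other gaps tend to the expected maxima of the medium and slow members, which by inclusion--exclusion are
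\[
\begin{array}{c|cccccc}
(u,v)&(1,0)&(0,1)&(1,1)&(0,2)&(1,2)&(0,3)\\\hline
\lim\Delta^r_{uv}&2&3&19/5&9/2&347/70&11/2
\end{array}
\]

\emph{Prices.} Define four pairs of prices, shown with their limits to two decimals:
\begin{align*}
(p_2^-,q_2^-)&=\big(\Delta^2_{11}-\tfrac12\Delta^2_{02},\ \tfrac12\Delta^2_{02}\big)\to(1.55,\,2.25),&
(p_3^-,q_3^-)&=\big(1.4,\ \tfrac12(\Delta^3_{12}-1.4)\big)\to(1.4,\,1.78),\\
(p_2^+,q_2^+)&=\big(1.7,\ \Delta^2_{11}-1.7\big)\to(1.7,\,2.1),&
(p_3^+,q_3^+)&=\big(1.7,\ \tfrac12(\Delta^3_{12}-1.7)\big)\to(1.7,\,1.63).
\end{align*}
For $(\varepsilon,\sigma)$ close to $(0,3)$, all types satisfy
\begin{equation}\label{eq:prices}
\begin{aligned}
\Delta^r_{uv}&\ge up_2^-+vq_2^-&&(r\le2),\\
\Delta^r_{uv}&\ge up_2^++vq_2^++0.1\,(v-u)^+&&(r\le2),\\
\Delta^3_{uv}&\ge up_3^\pm+vq_3^\pm .
\end{aligned}
\end{equation}
Indeed, equality holds by definition for type $(0,0)$, for $(1,1)$ and $(0,2)$ in the first line, for $(1,1)$ in the second, and for $(1,2)$ in the third. All other cases are strict in the limit. In the same way, $p_2^--p_3^-\ge0.1$ and $q_2^\pm-q_3^\pm\ge0.1$.

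\emph{Instances.} Let $\kappa(\sigma)=3D(2,\varepsilon)/D(\sigma,\varepsilon)$, and let $\sigma^-$ solve $\kappa(\sigma^-)=2$. Since $\varepsilon D(\sigma,\varepsilon)\to\sigma$ as $\varepsilon\to0$, we have $\sigma^-\to3$. Fix $\varepsilon$ so small that the inequalities above hold for all $\sigma$ near $\sigma^-$.

Let $L_2=\lceil\exp(\Lambda^{2/3})\rceil$, let $L_r=1$ for $r\notin\{2,3\}$, and give round three the remaining iterations. Only rounds two and three have positive demands. Those of the medium worker are
\[
a=\ell_2/D(2,\varepsilon)=\Theta(\Lambda^{2/3}),\qquad M=\ell_3/D(2,\varepsilon)=\Theta(\Lambda),
\]
and those of the slow workers sum to $\kappa a$ and $\kappa M$. Let $\sigma^+$ solve $\kappa(\sigma^+)=\kappa^+:=2M/(M+a)$. Since $\kappa'(\sigma^-)\ne0$, we have $\sigma^+-\sigma^-=O(a/M)$. For large $T$, the two instances $\mu^\pm$ given by $\sigma^\pm$ lie in one fixed set $\cM(J,\delta)$. Let $C^\pm$ be their values of \eqref{eq:lp}.

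\emph{Excess cost of a plan.} For a feasible plan $x$, let $X=\sum_{|A|\le2}u(A)x_A$ and $Y=\sum_{|A|\le2}v(A)x_A$. Then $X\ge a$ and $Y\ge\kappa a$. The same sums over $|A|=3$ are at least $M-X$ and $\kappa M-Y$. Under $\mu^\pm$, \eqref{eq:prices} therefore gives
\begin{equation}\label{eq:costlb}
\cost(x)\ge(p_2^\pm-p_3^\pm)X+(q_2^\pm-q_3^\pm)Y+p_3^\pm M+q_3^\pm\kappa M ,
\end{equation}
and under $\mu^+$ we may add $0.1(Y-X)^+$ on the right.

The following two plans are feasible and attain equality in \eqref{eq:costlb}. Each weight is spread evenly over the superarms of the stated type that contain no fast worker.
\begin{itemize}
\item Under $\mu^-$, put $a$ on $(1,1)$, $a/2$ on $(0,2)$, and $M-a$ on $(1,2)$. Here $X=a$ and $Y=2a$.
\item Under $\mu^+$, put $\kappa^+a$ on $(1,1)$ and $\kappa^+(M-a)/2$ on $(1,2)$. Here $X=Y=\kappa^+a$, and the medium worker receives $\kappa^+(M+a)/2=M$ in total.
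\end{itemize}
Their costs bound $C^\pm$ from above. Subtracting, every feasible plan satisfies
\begin{align}
\cost(x)-C^-&\ge0.1\,(X-a)+0.1\,(Y-2a)&&\text{under }\mu^-,\label{eq:minus}\\
\cost(x)-C^+&\ge0.1\,(Y-\kappa^+a)+0.1\,(Y-X)^+\ge0.1\,(\kappa^+a-X)^+&&\text{under }\mu^+.\label{eq:plus}
\end{align}

\emph{Testing.} Apply these bounds to the random plan $x^\pi$ of Appendix~\ref{app:lower}, and put $\Gamma^\pm=\E_{\mu^\pm}\cost(x^\pi)-C^\pm$. Let $N$ count the employments of the medium worker up to $T_2$. Then $X=\max\{N,a\}$, and $Y$ is at least the number of employments of slow workers up to $T_2$. Let $\cE=\{N>3a/2\}$. For large $T$ we have $\kappa^+\ge7/4$, so
\[
\Gamma^-+\Gamma^+\ge\frac a{40}\big(\Pr\nolimits_{\mu^-}(\cE)+\Pr\nolimits_{\mu^+}(\cE^c)\big).
\]
Suppose that $\Gamma^-\le a$. Then \eqref{eq:minus} gives $\E_{\mu^-}Y\le12a$. Only the slow workers differ between the instances. So the divergence between the laws of the history up to $T_2$ is at most $12a\cdot O(a^2/M^2)=O(1)$, with a constant independent of $\pi$. By \eqref{eq:bh}, the sum of the two probabilities is bounded away from zero.

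Whether or not $\Gamma^-\le a$, we thus have $\max\{\Gamma^-,\Gamma^+\}\ge2c\Lambda^{2/3}$ for some $c>0$ independent of $\pi$. By \eqref{eq:repair} and Lemma~\ref{lem:short}, the regret under $\mu^\pm$ is at least $C^\pm+\Gamma^\pm-O(\Lambda^{3/5})$. This proves the theorem. \qed

To verify Remark~\ref{rem:ahead}, note that an optimal plan for $\mu^+$ has $X\ge\kappa^+a$ by \eqref{eq:plus}. For the first two rounds alone, the cost is at least $p_2^-X+q_2^-Y\ge p_2^-a+q_2^-\kappa^+a$. This value is attained by the weights $a$ on $(1,1)$ and $(\kappa^+-1)a/2$ on $(0,2)$. So every plan that is optimal for these two rounds has $X=a$.

\section{Proof of Theorem~\ref{thm:kl}}\label{app:kl}
We combine Proposition~\ref{prop:gaps}(c) with the summation over confidence levels used for additive rewards in \cite{kveton}. Here we call an iteration \emph{misleading} if $\LCB_k>\mu_k$ for some $k\le b$. For $(r,i)\in\cP$, let $K_{r,i}$ count the iterations that employ $i$ while $\LCB_i\le\mu_r$.

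\begin{lemma}\label{lem:count}
The expected number of misleading iterations is at most $b(e\log\Lambda+13)$. Moreover, $\E K_{r,i}\le f(T)/d_{r,i}+1+v_{r,i}/d_{r,i}^2$.
\end{lemma}

Consider an iteration that is not misleading and employs $A\ne[|A|]$. Let $k$ be the smallest index outside $A$. Every $i\in A$ has $\LCB_i\le\LCB_k\le\mu_r$ for all $r\ge k$. By Proposition~\ref{prop:gaps}(b) and (c),
\[
\Delta_A\le\sum_{i\in A}\sum_{r=k}^b(\Delta_{r,i}-\Delta_{r+1,i})\le\sum_{(r,i)\in\cP}(\Delta_{r,i}-\Delta_{r+1,i})\,\mathbf 1\{i\in A,\ \LCB_i\le\mu_r\}.
\]
Sum over the iterations, charge $\Delta_{\max}$ for each misleading one, and apply Lemma~\ref{lem:count}. This gives the regret bound.

For exponential laws, $V(w)=w^2$, so $d_{r,i}\ge(\mu_i-\mu_r)^2/(2\mu_i^2)$. Hence $\Delta_{r,i}\le\mu_i-\mu_r\le\mu_i\sqrt{2d_{r,i}}$. Fix $i$ and put $y_r=1/d_{r,i}$, which is nondecreasing in $r$. Since $(y_r-y_{r-1})/\sqrt{y_r}\le2(\sqrt{y_r}-\sqrt{y_{r-1}})$, the terms for $i$ in the second sum of \eqref{eq:S} total at most $2\sqrt2\,\mu_i\max_r\sqrt{y_r}\le4\mu_i^2/\delta_i$.

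\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $k$. The first iteration is not misleading, and the next three contribute at most $3$. For $t\ge4$, \eqref{eq:dev} gives
\[
\Pr\big(\LCB_k(t;f(t))>\mu_k\big)\le\frac et\,\phi(\log t),\qquad\phi(y)=\frac1y+\frac{3\log y}{y^2}+\frac1{y^3}.
\]
The function $\phi$ decreases on $[1,\infty)$. So these terms sum to at most $e\int_1^\Lambda\phi\le e(\log\Lambda+7/2)$, and $3+7e/2\le13$.

Suppose that $i$ is employed with counter $s$ while $\LCB_i\le\mu_r$. Let $W$ be the walk \eqref{eq:W} for $q=\mu_r$. Taking $\theta=\theta_{\mu_i}$ in \eqref{eq:D} gives $W_s\le sD(\hat\mu_{i,s},\mu_r)\le f(T)$ for $s\ge1$, and $W_0=0$. Each $s$ occurs at most once, so \eqref{eq:daley} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}
\emph{The limits.} The value of \eqref{eq:lp} is monotone and homogeneous in the demands, so $C^\star\min_r\ell_r\le C\le C^\star\Lambda$. Theorems~\ref{thm:lower} and \ref{thm:main} give the limit for $\pl$. The pair $(1,n)$ shows that $C^\star>0$.

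By Theorem~\ref{thm:kl}, $\kl$ is consistent and $\limsup R_T^{\kl}/\Lambda\le S$. For the converse, fix $(r,i)\in\cP$. Lemma~\ref{lem:short} gives $\E N_i(T_r)\ge\Lambda/d_{r,i}-o(\Lambda)$. A superarm other than $B_{r,i}$ that contains $i$ and has size at most $r$ omits some $k\le r-1$; for $r=1$ there is no such superarm. An iteration that employs it is misleading or is counted by $K_{r-1,i}$. By Lemma~\ref{lem:count}, $B_{r,i}$ is therefore employed at least $(1/d_{r,i}-1/d_{r-1,i})\Lambda-o(\Lambda)$ times in expectation. The superarms $B_{r,i}$ are distinct, so $R^{\kl}_T\ge S\Lambda-o(\Lambda)$.

\emph{The ratio.} The weights $1/d_{r,i}-1/d_{r-1,i}$ on the $B_{r,i}$ form a feasible plan of cost $S$. Hence $C^\star\le S$. For the other direction, we bound the gain from grouping.

\begin{lemma}\label{lem:group}
For exponential response times and $|A|=r$, we have $\sum_{i\in A}\Delta_{r,i}\le(b/H_b)\,\Delta_A$.
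\end{lemma}

Let $x$ be an optimal plan for the demands $1/d_{r,i}$, and put $z_{r,i}=\sum_{A\ni i,\,|A|=r}x_A$. Lemma~\ref{lem:group}, summation by parts and Proposition~\ref{prop:gaps}(b) give
\[
\frac b{H_b}C^\star\ge\sum_{(r,i)\in\cP}\Delta_{r,i}z_{r,i}=\sum_{(r,i)\in\cP}(\Delta_{r,i}-\Delta_{r+1,i})\sum_{s\le r}z_{s,i}\ge S .
\]

\emph{Sharpness.} The case $b=1$ is immediate. For $b\ge2$ and $n\ge2b$, let $\mu_1=\dots=\mu_{b-1}=\varepsilon^2$, $\mu_b=\varepsilon$, and $\mu_i=1$ for $i>b$. Let $\varepsilon\to0$, and recall that $D(p,q)\sim p/q$ as $p/q\to\infty$. For $i>b$ we have $\Delta_{b,i}\to1$. So the terms with $r=b$ in the second sum of \eqref{eq:S} give $S\ge(1-o(1))(n-b)\varepsilon$.

Now put weight $1/D(\mu_i,\varepsilon^2)$ on each singleton $\{i\}$ with $i\ge b$. This meets all demands with $r<b$ at cost $O(\varepsilon^2)$. Then spread the weight $(n-b)/(bD(1,\varepsilon))$ evenly over the $b$-subsets of $\{b+1,\dots,n\}$, whose gaps are at most $H_b$. This meets the remaining demands. Hence $C^\star\le(1+o(1))(n-b)\varepsilon H_b/b$, and $S/C^\star\to b/H_b$.

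\begin{proof}[Proof of Lemma~\ref{lem:group}]
Let $U=\{i\in A:\mu_i>\mu_r\}$, and assume $u=|U|\ge1$. Put $\rho_i=G_i/G_r$ on $(0,\infty)$. We have $G_{A\setminus U}\le G_{[r-u]}\le G_{[r]}/G_r^u$. By the inequality of arithmetic and geometric means,
\[
G_A\le G_{[r]}\prod_{i\in U}\rho_i\le\frac{G_{[r]}}u\sum_{i\in U}\rho_i^u .
\]
Using $1-\rho^u=(1-\rho)\sum_{t=0}^{u-1}\rho^t$ and $\rho_i\ge G_i$, we obtain
\[
\Delta_A\ge\frac1u\sum_{i\in U}\sum_{t=0}^{u-1}\int G_{[r-1]}(G_r-G_i)\,G_i^t .
\]
Write $G_{[r-1]}(G_r-G_i)=\chi\,G_i'$, where
\[
\chi(z)=\mu_i\,G_{[r-1]}(z)\big(1-e^{-z(1/\mu_r-1/\mu_i)}\big)
\]
is increasing. Let $Z$ have law $G_i$. Then $\E\chi(Z)=\Delta_{r,i}$, and $G_i(Z)$ is uniform on $[0,1]$. Two increasing functions of $Z$ have nonnegative covariance, so the integral equals $\E[\chi(Z)G_i(Z)^t]\ge\Delta_{r,i}/(t+1)$. Hence $\Delta_A\ge(H_u/u)\sum_{i\in U}\Delta_{r,i}$. Finally, $H_u/u$ decreases in $u$, and $u\le b$.
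\end{proof}

\end{document}
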